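\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumptions}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Measuring ambiguity in a population that hedges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ambiguity-averse subject who can randomize her answers behaves in any one experiment like an expected utility maximizer. I determine what can still be learned when each member of a population takes part in one experiment. For maxmin and for variational preferences on a finite state space, the population mean of a continuous statistic is identified if and only if the statistic is a valuation in the sense of convex geometry. The mean volume of a maxmin set of priors is identified, while the share of ambiguity-averse subjects in general is not. Finitely many quadratic scoring rules with random side bets reveal all that any experiment reveals. For a single event, mixing bets do. With three or more states, a topologically generic population is identified completely. The variational results take payoffs in utility units and allow arbitrarily large stakes. The maxmin results need only one prize.
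\end{abstract}

Experiments on ambiguity usually ask several questions and pay one of them at random. A subject who evaluates her answers jointly can use this lottery to hedge, and she can do the same with a coin of her own (Raiffa 1961). Her answers are then those of some subjective expected utility (SEU) maximizer, whatever the questions (Bade 2015; Kuzmics 2017). About half of the ambiguity-averse subjects of Baillon et al.\ (2022) appear to integrate their choices in this way. Schmidt (2019), who introduces mixing bets, points to a remedy: take one choice from each participant and draw conclusions about the group. This leaves open which conclusions about the group are possible. In this paper, I answer that question for maxmin and variational preferences, and I give a design that delivers all such conclusions.

\subsection*{Group-Based Inference: Valuations}

Suppose that every subject has maxmin preferences (Gilboa and Schmeidler 1989) with her own convex set of priors $K$. The experimenter has a large population and may assign any experiment to any randomly drawn subject, but meets each subject only once. The target is the population mean of a statistic $F(K)$, such as the size of $K$.

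A statistic is a \emph{valuation} if
\begin{equation}\label{eq:val}
F(K\cup L)+F(K\cap L)=F(K)+F(L)\qquad\text{whenever $K\cup L$ is convex.}
\end{equation}
Volume, surface area and mean width are valuations. Squared length is not. It turns out that \eqref{eq:val} marks the exact boundary of what can be measured.

\subsection*{Scores with Side Bets}

The mechanism is a quadratic scoring rule with one random ingredient.
\begin{enumerate}
\item The experimenter draws a side bet on the state and gives it to the subject.
\item The subject reports one probability vector. She is paid her score plus the side bet.
\end{enumerate}
An SEU subject ignores the side bet. An ambiguity-averse subject adjusts her report to offset it. The design thus turns hedging into the source of information. No subject gains by randomizing her report.

\subsection*{Illustration: Two Populations That Mix Alike}

In a mixing bet with odds $q$, a subject splits lottery tickets between an event and its complement. If she has maxmin preferences with belief interval $[a,b]$, she bets everything on the event when $1-q<a$, everything on the complement when $1-q>b$, and hedges fully in between (Schmidt 2019).

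Let half of a first population hold the interval $[0.2,0.5]$ and half $[0.5,0.8]$. Let half of a second population hold $[0.2,0.8]$ and half the single prior $0.5$. The two populations produce the same frequencies at all odds. Both have mean interval length $0.3$, and mixing bets reveal this number. Yet everyone in the first population is ambiguity averse, while half of the second is SEU. No other experiment tells the two apart.

\subsection*{Theoretical Results}

The results concern a finite state space and subjects who know the design and choose a best, possibly random, plan of answers. They cover maxmin preferences and variational preferences (Maccheroni et al.\ 2006). For the latter, payoffs are in utility units and stakes are unrestricted.

Theorem \ref{th:main} is the main result. Two populations behave alike in all experiments if and only if every continuous valuation has the same mean in both. Hence a continuous statistic is identified if and only if it is a valuation. Finitely many quadratic scores with random side bets determine the distribution of choices in every other experiment. For continuous statistics that are not valuations, Corollary \ref{co:bounds} gives sharp bounds.

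Theorem \ref{th:single} treats a single event. There, mixing bets alone are as informative as all experiments together. For maxmin preferences they reveal the distributions of the two endpoints of the belief interval and nothing else. The sharp lower bound on the share of ambiguity-averse subjects has a closed form.

Theorem \ref{th:generic} shows that a third state changes the picture. With two states, the maxmin populations that are identified completely form a nowhere dense set. With three or more states they form a dense $G_\delta$, and the same holds for variational populations. For such a population, the whole distribution of preferences is recovered, although no subject ever makes a choice that contradicts SEU.

\subsection*{Related Literature}

The impossibility results of Bade (2015) and Kuzmics (2017) concern one subject in one experiment. Comparing differently treated groups can nevertheless detect ambiguity aversion, as in the between-subject design of Baillon et al.\ (2022). I am not aware of an earlier description of everything that such comparisons identify. Mixing bets and belief hedges (Baillon et al.\ 2018) give individual measurements when subjects treat their choices in isolation. The response of an ambiguity-averse agent to a scoring rule is known from Gr\"unwald and Dawid (2004) and Chambers (2008).

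The closest identification results come from random utility. Distributions of expected utility preferences are identified (Gul and Pesendorfer 2006; Lu 2016). Lu (2021) obtains uniqueness in a random maxmin model whose agents evaluate lotteries over acts linearly, so that randomizing over a menu is no hedge. Lin (2020) shows by examples that uniqueness fails for non-expected utility under risk, and that joint choices from several menus can restore it. One of his examples exchanges pieces of two indifference maps. Similar exchanges govern non-uniqueness with finitely many alternatives (Fishburn 1998; Turansick 2022). The easy half of Theorem \ref{th:main} is an argument of this kind. The other half shows that, for continuous statistics, exchanges are the only obstacle. Hausman and Newey (2016) bound average welfare under general heterogeneity in demand, and one step of my proof is the familiar envelope argument for average surplus (McFadden 1981).

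The geometric input is Alesker's (2001) solution of McMullen's conjecture on translation invariant valuations. Alesker (2004, 2006) extends the resulting approximation to polynomial and quasi-smooth valuations. I need it for arbitrary continuous valuations and prove it in that form as Lemma \ref{le:approx}. The lemma is used only as a tool, and I claim no priority for it. The determinant calculation behind the finite design is related to Hessian valuations (Colesanti et al.\ 2020). The bounds for a single event are coupling results for ordered marginals, a subject studied by Arnold et al.\ (2020).

Section \ref{sec:id} states the characterization. Section \ref{sec:single} considers a single event and Section \ref{sec:generic} three or more states. Section \ref{sec:robust} varies the assumptions and Section \ref{sec:disc} concludes. The appendix contains the proofs.

\section{Identification under Hedging}\label{sec:id}

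The state space is $S=\{0,1,\dots,d\}$ with $d\ge1$. Priors are points of
$$\Delta=\{p\in\R^d: p_i\ge0,\ \textstyle\sum_i p_i\le1\}.$$
As in Anscombe and Aumann (1963), an act is a vector $f\in\R^S$ of utilities. Its expectation is $\dE_pf=f_0+\sum_{i\ge1}(f_i-f_0)p_i$. This formula identifies acts with affine functions on $\R^d$.

A variational preference is represented by
$$U(f)=\min_{p\in\Delta}\ \dE_pf+c(p),$$
where $c:\Delta\to[0,\infty]$ is convex and lower semicontinuous with minimum $0$. I set $c=\infty$ outside $\Delta$. These $U$ are exactly the concave, nondecreasing functions with $U(f+t\one)=U(f)+t$ and $U(0)=0$, and $c(p)=\sup_f\,(U(f)-\dE_pf)$ (Maccheroni et al.\ 2006). They form a compact metrizable space $\cV$ under locally uniform convergence. I call its elements \emph{types}. For a constant $k$, the function $U+k$ \emph{represents} the same type as $U$.

The maxmin types $U_K(f)=\min_{p\in K}\dE_pf$ form a closed subset $\cM$. It is the space of nonempty compact convex sets $K\subset\Delta$ with the Hausdorff metric. A type is SEU if $K$ is a point. I call all other types in $\cV$ ambiguity averse.

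\begin{assumption}[population]
The class of types $\cT$ is either $\cV$ or $\cM$. A population is a Borel probability measure on $\cT$. Experiments are assigned independently of types.
\end{assumption}

An experiment may contain any number of questions and any payment rule. Each random plan of answers yields an act, and the set of these acts is convex.

\begin{assumption}[hedging]\label{as:hedge}
An experiment is described by a \emph{menu}, a nonempty compact convex set $A\subset\R^S$. Each subject takes part in one experiment. She chooses the act $f^*(U,A)$ that maximizes $U$ on $A$, taking the one of least Euclidean norm if there are several. Her recorded answers depend on her type only through this act.
\end{assumption}

Write $W(U,A)=\max_{f\in A}U(f)$ for the value of a menu. By the minimax theorem, $f^*(U,A)$ also maximizes $\dE_pf$ on $A$ for some prior $p$. This is the individual impossibility result.

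\begin{definition}[identification]
Two populations are \emph{equivalent}, $P\sim Q$, if $f^*(\cdot,A)$ has the same distribution under both for every menu $A$. A \emph{statistic} is a bounded Borel function $F$ on $\cT$. It is \emph{identified} if $P\sim Q$ implies $\int F\,dP=\int F\,dQ$. A population is \emph{identified} if it is equivalent to no other population on $\cT$.
\end{definition}

\subsection{Valuations}

Let $\vee$ and $\wedge$ denote the pointwise maximum and minimum.

\begin{definition}[valuation]
A statistic $F$ is a \emph{valuation} if
$$F(U\vee V)+F(U\wedge V)=F(U)+F(V)$$
whenever all four functions represent types in $\cT$. Here $U$ and $V$ need not vanish at $0$, and $F$ is evaluated at the type represented.
\end{definition}

\begin{lemma}[maxmin valuations]\label{le:classical}
A statistic on $\cM$ is a valuation if and only if it satisfies \eqref{eq:val}.
\end{lemma}

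The next lemma extends the illustration. If two subjects $U,V$ are replaced by $U\vee V$ and $U\wedge V$, then every menu receives the same two choices as before.

\begin{lemma}[exchange]\label{le:swap}
For every menu $A$ and every continuous $\psi:\R^S\to\R$, the statistic $\psi(f^*(\cdot,A))$ is a valuation. It is a bounded pointwise limit of continuous valuations.
\end{lemma}

\subsection{Scores}

Call $G:\R^d\to\R$ a \emph{generator} if it is smooth and its Hessian is bounded below by a positive multiple of the identity. In the score with generator $G$ and side bet $y\in\R^d$, the subject reports $r\in\Delta$ and receives the act $f_r$ given by
$$\dE_pf_r=G(r)+\nabla G(r)\cdot(p-r)-y\cdot p.$$
The menu is the convex hull of these acts. The \emph{quadratic score} with a positive definite matrix $B$ has $G(p)=\frac12p\cdot Bp$.

\begin{lemma}[best report]\label{le:score}
Among all random reports, the unique best response of a type with cost $c$ is the deterministic report
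$$r_G(c,y)=\argmin_p\ c(p)+G(p)-y\cdot p.$$
It is jointly continuous in the type and in $y$.
\end{lemma}

I write $r_B$ for the report under the quadratic score with matrix $B$. For the identity matrix $I$, a maxmin subject reports the point of $K$ that is nearest to $y$.

\subsection{The Characterization}

\begin{theorem}\label{th:main}
There are positive definite matrices $B_1,\dots,B_N$, with $N\le\binom{2d}{d}$ and depending only on $d$, such that the following are equivalent for any populations $P,Q$ on $\cT$.
\begin{enumerate}[label=(\roman*)]
\item $P\sim Q$.
\item For each $j$ and almost every $y$, the report $r_{B_j}(\cdot,y)$ has the same distribution under $P$ and $Q$.
\item $\int W(U,A)\,dP(U)=\int W(U,A)\,dQ(U)$ for every menu $A$.
\item $\int F\,dP=\int F\,dQ$ for every continuous valuation $F$ on $\cT$.
\end{enumerate}
Every identified statistic is a valuation, and every continuous valuation is identified.
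\end{theorem}

Condition (ii) describes a single randomized design. Draw $j$ uniformly, draw $y$ from a positive density, and ask for one report. No experiment adds anything to the resulting data. Condition (iv) replaces a question about all experiments by an identity that can be checked on the statistic itself.

The proof runs from reports to the mean value of every menu, and from there to weighted volumes of Minkowski sums. The last step shows that these volumes approximate every continuous valuation.

\begin{corollary}[sharp bounds]\label{co:bounds}
For every population $P$ and lower semicontinuous statistic $H$,
$$\min_{Q\sim P}\int H\,dQ=\sup\Big\{\int F\,dP:\ F\text{ a continuous valuation},\ F\le H\Big\}.$$
\end{corollary}

For continuous $H$, the same formula applied to $-H$ gives the upper bound, and all intermediate values occur. The corollary also gives the sharp lower bound on the share of ambiguity-averse subjects, because the SEU types form a closed set.

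\subsection{Maxmin Preferences}

All intrinsic volumes of $K$ are identified, including volume, surface area and mean width. They are also easy to estimate. Fix $\rho\ge0$, draw $y$ uniformly from a box $Y$ that contains the $\rho$-neighborhood of $\Delta$, and observe $r=r_I(c,y)$. Then $\vol(Y)\,1\{|y-r|\le\rho\}$ is a bounded unbiased estimator of the mean volume of the $\rho$-neighborhood of $K$. By Steiner's formula, $d+1$ values of $\rho$ give all mean intrinsic volumes, with error of order $n^{-1/2}$ from $n$ subjects.

For each act $f$ and continuous $\psi$, the statistic $\psi(U_K(f))$ is a valuation. The whole distribution of the matching probability of each event is therefore identified. In contrast, the illustration shows that the variance of the length of a belief interval is not identified. For $d\ge2$ the diameter of $K$ is not identified either: cutting a $2\times1$ rectangle into two squares violates \eqref{eq:val}, since $\sqrt5+1\ne2\sqrt2$.

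The share of ambiguity-averse subjects can be hidden almost entirely.

\begin{proposition}\label{pr:share}
For every $d\ge1$ and $\varepsilon>0$ there are equivalent maxmin populations $P$ and $Q$ such that every set of priors under $P$ has nonempty interior, while a share of at least $1-\varepsilon$ of $Q$ is SEU.
\end{proposition}

\subsection{Variational Preferences}

The mean of $U(f)$ is identified by condition (iii) with $A=\{f\}$. Its distribution no longer is. Consider utilities of the form $f_0+u(f_1-f_0)$, and compare
$$u(s)=\min\{s,\tfrac s2+\tfrac14\}\qquad\text{and}\qquad v(s)=\min\{\tfrac s2+\tfrac14,\tfrac12\}.$$
Both $u\vee v$ and $u\wedge v$ are concave. After normalization, $u$ and $v$ give state $1$ the matching probabilities $\frac34$ and $\frac14$. The equivalent pair $u\vee v$ and $u\wedge v$ gives $\frac12$ and $\frac12$.

The presence of ambiguity aversion, however, is always detected. The quantity $-U(f)-U(-f)$ is nonnegative and has an identified mean. It vanishes on a countable dense set of acts exactly when $U$ is SEU. Hence a population of SEU subjects is equivalent only to populations of SEU subjects.

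\section{A Single Event}\label{sec:single}

Let $d=1$, and let state $1$ be the event. A mixing bet with odds $q\in(0,1)$ and stake $w>0$ offers the acts that pay $wxq$ on the event and $w(1-x)(1-q)$ on its complement, for $x\in[0,1]$.

For a maxmin population, let $\alpha$ and $\beta$ be the distributions of the endpoints $a$ and $b$ of the belief interval. The \emph{mixing rate}
$$m(t)=P(a\le t<b)=\alpha((-\infty,t])-\beta((-\infty,t]),\qquad t\in\R,$$
is the share of subjects who mix at $1-q=t$, for all but countably many $t\in(0,1)$.

\begin{theorem}\label{th:single}
Let $d=1$.
\begin{enumerate}[label=(\alph*)]
\item Two variational populations are equivalent if and only if they have the same distribution of responses to each mixing bet.
\item Two maxmin populations are equivalent if and only if they have the same $\alpha$ and $\beta$. Mixing bets with one stake reveal $\alpha$ and $\beta$. The identified continuous statistics are exactly those of the form $\varphi(a)+\psi(b)$ with continuous $\varphi,\psi$.
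\item Among equivalent maxmin populations, the smallest share of ambiguity-averse subjects is half the total variation of $m$. If $\alpha$ and $\beta$ have no atoms, the largest share is $\alpha(\{m>0\})$, and every share in between occurs.
\end{enumerate}
\end{theorem}

For example, suppose that the endpoints have no atoms and that the mixing rate is positive on $(0,1)$ with a single peak of $40\%$. Then between $40\%$ and $100\%$ of subjects are ambiguity averse, and no experiment narrows this range.

Part (b) also sorts two indices of Schmidt (2019), the midpoint and the length of the interval. Their means are identified. So is their covariance, since their product is $(b^2-a^2)/2$. Their variances are not.

\section{Three or More States}\label{sec:generic}

Theorem \ref{th:main} asks which statistics are identified in every population. A particular population can reveal much more. Endow the set of populations with the topology of weak convergence.

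\begin{theorem}\label{th:generic}
\begin{enumerate}[label=(\alph*)]
\item If $d=1$ and $\cT=\cM$, the identified populations form a nowhere dense set.
\item If $d\ge2$ and $\cT$ is $\cM$ or $\cV$, the identified populations form a dense $G_\delta$. The populations that are not identified are also dense.
\end{enumerate}
\end{theorem}

The proof shows more concretely that finitely many polytopes in general position, with arbitrary weights, are identified among all maxmin populations. Their number need not be known.

The reason for the difference is connectedness. The experimenter sees unlabeled reports and must decide which reports at different side bets belong to the same type. With two states, the complement of $\Delta$ has two components. One reveals lower endpoints, the other reveals upper endpoints, and nothing links them. With three states, a side bet can travel around $\Delta$, and each type can be followed along the way.

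\section{Robustness}\label{sec:robust}

\subsection{Subjects Who Do Not Randomize}

The best report in Lemma \ref{le:score} is deterministic. The design of Theorem \ref{th:main} therefore gives the same data whether or not subjects are able to randomize.

If it is known that nobody randomizes, nonconvex menus become available and identify every population. Indeed, for almost all $t_1,\dots,t_n$, the act $0$ is chosen from $\{0,f^1-t_1\one,\dots,f^n-t_n\one\}$ with probability $P(U(f^i)\le t_i\text{ for all }i)$. The limits in Theorem \ref{th:main} are thus caused by hedging, and not merely by meeting each subject once.

\subsection{Several Isolated Choices}

Suppose instead that each subject faces $k$ convex menus, fixed in advance, and treats each in isolation. The experimenter then observes the joint distribution of $k$ choices.

\begin{proposition}\label{pr:k}
A continuous statistic is identified from $k$ isolated choices if and only if it is a uniform limit of sums of products of $k$ continuous valuations. For maxmin preferences:
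\begin{enumerate}[label=(\alph*)]
\item Two choices identify the share of SEU subjects. If $d=1$, they identify the population.
\item If $d\ge2$, then $k$ choices identify the first $k$ moments of $\vol(K)$, but not moment $k+1$.
\end{enumerate}
\end{proposition}

\subsection{Ties and Stakes}

Scores never produce ties, so the identification results hold under any way of breaking them. The rule in Assumptions \ref{as:hedge} matters only for the negative results, and only on menus with ties.

Maxmin choices from a score are unchanged when all payoffs undergo a common positive affine transformation. Each score can therefore be scaled into $[0,1]^S$ and paid in lottery tickets for one prize. For variational preferences the scale matters. If stakes are bounded, the negative results remain valid, but the positive results are not claimed.

\section{Discussion}\label{sec:disc}

Hedging prevents the measurement of ambiguity for an individual, but leaves a precisely described part of it measurable for a group. That part contains the average amount of perceived ambiguity. It does not in general contain its dispersion or its prevalence. Estimates of those quantities rest on further assumptions, such as isolation across choices, a parametric form, or the general position of types. Proposition \ref{pr:k} shows how much each isolated choice adds.

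The results have limits. They do not cover ambiguity seeking, probability weighting, or smooth preferences outside the variational class. They also exclude dynamic designs in which subjects do not follow a plan that is optimal at the outset. Genericity in Theorem \ref{th:generic} is topological and gives no uniform guarantee, since unidentified populations are dense. Finally, I give no rate of estimation for general valuations and do not claim that the number of scores is minimal.

\appendix
\section*{Appendix: Proofs}

A \emph{body} is a nonempty compact convex set, and $h_K$ is its support function. A valuation on bodies is a function that satisfies \eqref{eq:val}; it is set to $0$ on the empty set. Besides basic convex analysis, I use three published results.
\begin{enumerate}[label=(F\arabic*)]
\item Linear combinations of the functions $L\mapsto\vol(L+D)$, with $D$ a body, are dense in the continuous translation invariant valuations on the bodies of $\R^n$, for uniform convergence on bounded families (Alesker 2001).
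\item If $K\cup L$ is convex, then $h_{K\cup L}=h_K\vee h_L$ and $h_{K\cap L}=h_K\wedge h_L$. If $K_n\to K$ and $0$ is an interior point of $K-L$, then $K_n\cap L\to K\cap L$ (Schneider 2014).
\item Let $X$ be compact and convex, and let $Y$ be convex. If a real function on $X\times Y$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_y=\sup_y\min_x$ (Fan 1953).
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{le:classical}]
If $K\cup L$ is convex, (F2) gives $U_K\wedge U_L=U_{K\cup L}$ and $U_K\vee U_L=U_{K\cap L}$. So every valuation satisfies \eqref{eq:val}.

Conversely, assume \eqref{eq:val}, and suppose that $U_K\vee(U_L+k)$ represents a maxmin type. By symmetry take $k\ge0$. If $k>0$, this function equals $U_L+k$ near $0$, and hence everywhere by homogeneity. The required identity is then trivial.

If $k=0$, then $h_K\wedge h_L$ is convex, and it suffices to show that $K\cup L$ is convex. Suppose that $z$ lies in its convex hull but in neither set. Choose $n_1,n_2$ with $z\cdot n_1>h_K(n_1)$ and $z\cdot n_2>h_L(n_2)$. Since $z\cdot n\le(h_K\vee h_L)(n)$ for all $n$, the difference $h_K-h_L$ is negative at $n_1$ and positive at $n_2$. It vanishes at some $n=\lambda n_1+(1-\lambda)n_2$. Then
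$$z\cdot n\le(h_K\wedge h_L)(n)\le\lambda h_K(n_1)+(1-\lambda)h_L(n_2)<z\cdot n,$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:swap}]
For $\eta>0$, let $f^\eta(U)$ be the unique maximizer of $U(f)-\eta|f|^2$ on $A$. It is continuous in $U$ by the maximum theorem. It satisfies $|f^\eta(U)|\le|f^*(U,A)|$, and its limit points as $\eta\to0$ maximize $U$. Hence $f^\eta(U)\to f^*(U,A)$. It suffices to show that $\psi(f^\eta(\cdot))$ is a valuation.

Let $U,V,U\vee V,U\wedge V$ represent types. Put $u=U-\eta|\cdot|^2$ and $v=V-\eta|\cdot|^2$. Then $u,v,u\vee v,u\wedge v$ are strictly concave. Let $f$ and $g$ maximize $u$ and $v$ on $A$, and assume $u(f)\ge v(g)$ without loss of generality. Then $f$ maximizes $u\vee v$.

If $u(g)<v(g)$, then $u\vee v=v$ near $g$. So $g$ is a local, and hence the global, maximizer of $u\vee v$. This gives $g=f$ and contradicts $u(f)\ge v(g)$. Thus $u(g)\ge v(g)$, and $g$ maximizes $u\wedge v$.
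\end{proof}

\begin{proof}[Proof of Lemma \ref{le:score}]
Let $r=r_G(c,y)$ and $v=c(r)+G(r)-y\cdot r$. The first-order condition is $y-\nabla G(r)\in\partial c(r)$. So $r$ minimizes $\dE_pf_r+c(p)$, and $U(f_r)=v$. For any report $r'\ne r$, strict convexity of $G$ gives $\dE_rf_{r'}+c(r)<v$. Evaluating at the prior $r$ shows that every other random report has utility below $v$.

The optimal act is unique and therefore continuous in $U$. Its slope $\nabla G(r)-y$ determines $r$ continuously. Finally, strong convexity makes $r_G(c,\cdot)$ Lipschitz with a constant that does not depend on $c$.
\end{proof}

For the next lemma let $e\in\{0,1\}$, and write points of $\R^d\times\R^e$ as $(p,t)$. Let $\pi$ be the projection onto $\R^d$. Vectors of $\R^d$ act by translation in the first factor. For a polynomial $g$ on $\R^d$ and a body $D\subset\R^{d+e}$, put
$$v_{g,D}(L)=\int_{L+D}g(p)\,d(p,t).$$

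\begin{lemma}[approximation]\label{le:approx}
Let $\Phi$ be a continuous valuation on the bodies in $\Delta\times\R^e$ that is invariant under translations in $\R^e$. On every bounded family of such bodies, $\Phi$ is a uniform limit of linear combinations of the functions $v_{g,D}$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the space of continuous valuations on all bodies of $\R^{d+e}$ that are invariant under translations in $\R^e$. Give it the topology of uniform convergence on bounded families. Let $\mathcal E\subset\mathcal C$ be the closed span of the $v_{g,D}$.

I use the following observation twice. Let $C\subset\R^d$ be a body, let $\Psi$ be a continuous valuation on the bodies in $C\times\R^e$, and let $g$ be a locally bounded Borel function. Then
\begin{equation}\label{eq:avg}
L\mapsto\int_{\R^d}g(z)\,\Psi\big((L-z)\cap(C\times\R^e)\big)\,dz
\end{equation}
is a continuous valuation. Indeed, the integrand is a valuation in $L$ for each $z$. It is continuous at $L$ when $z$ is an interior point of $\pi L-C$, by (F2) with $\R^e$ replaced by a large cube. It vanishes near $L$ when $z\notin\pi L-C$. The remaining $z$ form a null set, and dominated convergence applies.

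\emph{Step 1: extension.} For $0<\varepsilon<1$ define
$$\Psi(L)=\frac1{\vol\Delta}\int_\Delta\Phi\big(((1-\varepsilon)L+\varepsilon z)\cap(\Delta\times\R^e)\big)\,dz.$$
By the observation, $\Psi\in\mathcal C$. If $L\subset\Delta\times\R^e$, the intersection removes nothing. So $\Psi\to\Phi$ uniformly on bounded families of such $L$ as $\varepsilon\to0$. It remains to prove $\mathcal C=\mathcal E$.

\emph{Step 2: reduction to polynomial valuations.} For $J\subset\{1,\dots,d\}$, let $Z_J$ be the set of $(p,t)$ with $p_i\in[0,1]$ for $i\in J$ and $p_i=0$ otherwise. For $\Psi\in\mathcal C$ and a polynomial $g$, set
$$T_g\Psi(L)=\sum_J(-1)^{d-|J|}\int_{\R^d}g(z)\,\Psi\big((L-z)\cap Z_J\big)\,dz.$$
By \eqref{eq:avg}, $T_g$ maps $\mathcal C$ to itself. It is linear and continuous, and
\begin{equation}\label{eq:shift}
T_g\Psi(L+x)=T_{g(\cdot+x)}\Psi(L)\qquad(x\in\R^d).
\end{equation}
Cut $L$ by the hyperplanes $p_i\in z_i+\mathbb Z$, one coordinate at a time. The valuation property gives
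$$\Psi(L)=\sum_{n\in\mathbb Z^d}\sum_J(-1)^{d-|J|}\,\Psi\big(L\cap(Z_J+z+n)\big).$$
Integration over $z\in[0,1]^d$ yields
\begin{equation}\label{eq:grid}
\Psi(L)=\sum_J(-1)^{d-|J|}\int_{\R^d}\Psi\big(((L-z)\cap Z_J)+z\big)\,dz.
\end{equation}
In particular, $T_1\Psi=\Psi$ if $\Psi$ is translation invariant.

Let $L$ range over a bounded family. In \eqref{eq:grid}, only $z$ in a fixed box contribute, and the nonempty sets $L'=(L-z)\cap Z_J$ lie in a fixed compact family. The function $(z,L')\mapsto\Psi(L'+z)$ is uniformly continuous there. Its Bernstein polynomials in $z$ have the form $\sum_jg_j(z)\Psi(L'+z_j)$ and converge uniformly in $(z,L')$. Hence $\Psi$ is uniformly approximated on the family by sums $\sum_jT_{g_j}[\Psi(\cdot+z_j)]$.

Let $\mathcal P_k$ consist of those $\Psi\in\mathcal C$ for which $x\mapsto\Psi(L+x)$ is a polynomial of degree at most $k$ for all $L$, and let $\mathcal P_{-1}=\{0\}$. By \eqref{eq:shift}, each approximating sum belongs to some $\mathcal P_k$.

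\emph{Step 3: induction on the degree.} Assume $\mathcal P_{k-1}\subset\mathcal E$. Let $\gamma$ be a multi-index with $|\gamma|=k$, and let $\Psi\in\mathcal C$ be translation invariant. By \eqref{eq:shift} and $T_1\Psi=\Psi$,
\begin{equation}\label{eq:lead}
T_{z^\gamma}\Psi(L+x)=x^\gamma\Psi(L)+\text{terms of lower degree in }x.
\end{equation}
The polynomial $v_{z^\gamma,D}(L+x)$ has leading term $x^\gamma v_{1,D}(L)$. Therefore $T_{z^\gamma}v_{1,D}-v_{z^\gamma,D}\in\mathcal P_{k-1}$, and so $T_{z^\gamma}v_{1,D}\in\mathcal E$. By (F1) and the continuity of $T_{z^\gamma}$, we get $T_{z^\gamma}\Psi\in\mathcal E$ for every translation invariant $\Psi\in\mathcal C$.

Now take any $\Psi\in\mathcal P_k$ and write $\Psi(L+x)=\sum_{|\gamma|\le k}x^\gamma\Psi_\gamma(L)$. Each $\Psi_\gamma$ is a finite linear combination of translates of $\Psi$, so it lies in $\mathcal C$. Comparing leading terms in $\Psi(L+x'+x)$ shows that $\Psi_\gamma$ is translation invariant when $|\gamma|=k$. By \eqref{eq:lead},
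$$\Psi-\sum_{|\gamma|=k}T_{z^\gamma}\Psi_\gamma\in\mathcal P_{k-1}.$$
Thus $\Psi\in\mathcal E$. Together with Step 2, this proves $\mathcal C=\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Choice of the matrices.} For each positive definite $B$, the polynomial $X\mapsto\det(X+B)$ on $d\times d$ matrices is a linear combination of the minors of $X$, including the empty minor. There are $\sum_k\binom dk^2=\binom{2d}d$ minors. Choose $B_1,\dots,B_N$ whose polynomials form a basis of the span of all these polynomials. Then
\begin{equation}\label{eq:det}
\det(X+B)=\sum_{j=1}^N\lambda_j(B)\det(X+B_j)
\end{equation}
for all $X$ and all positive definite $B$, with continuous coefficients $\lambda_j$.

\emph{(iv) implies (i).} This follows from Lemma \ref{le:swap} and bounded convergence.

\emph{(i) implies (ii).} By Lemma \ref{le:score}, the chosen act determines the report.

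\emph{(ii) implies (iii).} Let $G$ be a generator and let $\varphi$ be continuous with compact support on $\R^d\times\R^d$. Abbreviate $r=r_G(c,y)$ and $r_j=r_{B_j}(c,y)$. I claim that for every type,
\begin{equation}\label{eq:jac}
\int\varphi\big(r,\,y-\nabla G(r)\big)\,dy=\sum_{j=1}^N\int\varphi\big(r_j,\,y-B_jr_j\big)\,\lambda_j\big(\nabla^2G(r_j)\big)\,dy.
\end{equation}
First replace $c$ by its Moreau envelope $c_n(p)=\min_{p'}\,(c(p')+n|p-p'|^2)$. This function is convex on $\R^d$ with Lipschitz gradient. The map $p\mapsto\nabla c_n(p)+\nabla G(p)$ is a locally Lipschitz bijection with inverse $r_G(c_n,\cdot)$. Changing variables turns the left side of \eqref{eq:jac} into
$$\int\varphi(p,\nabla c_n(p))\,\det\big(\nabla^2c_n(p)+\nabla^2G(p)\big)\,dp.$$
In the same way, the $j$th term on the right becomes
$$\int\varphi(p,\nabla c_n(p))\,\lambda_j\big(\nabla^2G(p)\big)\det\big(\nabla^2c_n(p)+B_j\big)\,dp.$$
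So \eqref{eq:det} gives \eqref{eq:jac} for $c_n$.

As $n\to\infty$, we have $0\le c_n\uparrow c$. For fixed $y$, the minimizers $r_G(c_n,y)$ are bounded, and each of their limit points minimizes $c(p)+G(p)-y\cdot p$. They therefore converge to $r_G(c,y)$, and likewise for each $B_j$. The integrands in \eqref{eq:jac} are uniformly bounded and vanish for $y$ outside a fixed compact set. Dominated convergence proves the claim.

Take $\varphi(p,z)=\psi(p)\chi(z+\nabla G(p))$ with continuous, compactly supported $\psi$ and $\chi$. Integrate \eqref{eq:jac} with respect to $P-Q$. The right side vanishes by (ii), so
$$\int\chi(y)\int\psi(r_G(c,y))\,d(P-Q)\,dy=0.$$
The inner integral is continuous in $y$, so it vanishes everywhere. Thus $r_G(\cdot,0)$ has the same distribution under $P$ and $Q$, for every generator $G$.

The function $\theta\mapsto\min(c+\theta G)$ is concave and Lipschitz on $[0,1]$ and vanishes at $0$. At $\theta>0$ it has the supergradient $G(r_{\theta G}(c,0))$. Hence
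$$\min(c+G)=\int_0^1G\big(r_{\theta G}(c,0)\big)\,d\theta,$$
and $\min(c+G)$ has the same mean under $P$ and $Q$.

For a menu $A$, put $G_A(p)=\max_{f\in A}\dE_pf$. Then (F3) gives
\begin{equation}\label{eq:W}
W(U,A)=\min_{p\in\Delta}\ c(p)+G_A(p).
\end{equation}
Mollifying $G_A$ and adding a small multiple of $|p|^2$ approximates it by generators, uniformly on $\Delta$. This proves (iii).

\emph{(iii) implies (iv) for $\cT=\cM$.} Let $C\subset\R^d$ be a body. Let $A$ be the convex hull of the acts $p\mapsto n\cdot p-h_C(n)$ with $|n|\le1$. Then $G_A=\dist(\cdot,C)$, and \eqref{eq:W} gives $W(U_K,A)=\dist(K,C)$. If $C_\rho$ is the closed $\rho$-neighborhood of $C$, then
$$\frac{\dist(K,C)-\dist(K,C_\rho)}\rho=\min\Big\{\frac{\dist(K,C)}{\rho},1\Big\}\longrightarrow1\{K\cap C=\emptyset\}\qquad(\rho\downarrow0).$$
So $K$ meets $C$ with the same probability under $P$ and $Q$. Since
$$v_{g,D}(K)=\int g(x)\,1\{K\cap(x-D)\ne\emptyset\}\,dx,$$
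each $v_{g,D}$ has the same mean under both. Lemma \ref{le:classical} and Lemma \ref{le:approx} with $e=0$ give (iv).

\emph{(iii) implies (iv) for $\cT=\cV$.} Let $F$ be a continuous valuation on $\cV$. For a body $L\subset\Delta\times\R$, put
$$U^L(f)=\min_{(p,t)\in L}(\dE_pf+t),\qquad\Phi(L)=F(U^L).$$
By (F2), $\Phi$ is a continuous valuation on bodies. It is invariant under translations in $t$, because these do not change the type.

Fix $R>0$. For $U\in\cV$ define
$$c^R(p)=\max_{f\in[0,R]^S}\big(U(f)-\dE_pf\big),\qquad L_R(U)=\{(p,t):p\in\Delta,\ c^R(p)\le t\le R\}.$$
On $\Delta$, the function $c^R$ is convex and continuous, and $0\le c^R\le\min\{c,R\}$. The body $L_R(U)$ depends continuously on $U$. We have $U^{L_R(U)}\le U$ because $c^R\le c$. The reverse inequality holds on $[0,R]^S$ by the definition of $c^R$. Every act lies in $[0,R]^S$ up to a constant once $R$ is large, so $\Phi(L_R(U))\to F(U)$ as $R\to\infty$. By bounded convergence and Lemma \ref{le:approx} with $e=1$, it suffices to show that $v_{g,D}(L_R(U))$ has the same mean under $P$ and $Q$.

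The projection of $L_R(U)+D$ is $\Delta+\pi D$, which does not depend on $U$. For $x$ in this set, let
$$D_x=\{(p,s):p\in\Delta,\ (x-p,s)\in D\}.$$
The section of $L_R(U)+D$ above $x$ is an interval. Its upper endpoint is $R+\max_{(p,s)\in D_x}s$, which does not depend on $U$. By (F3), its lower endpoint is
$$\min_{(p,s)\in D_x}\big(c^R(p)+s\big)=\max_{f\in[0,R]^S}\big(U(f)+k_x(f)\big),\qquad k_x(f)=\min_{(p,s)\in D_x}(s-\dE_pf).$$
The function $k_x$ is concave and continuous. Hence
$$A_x=\Big\{f+t\one:\ f\in[0,R]^S,\ \min_{[0,R]^S}k_x\le t\le k_x(f)\Big\}$$
is a menu, and the lower endpoint equals $W(U,A_x)$. By (iii), the length of the section has the same mean under $P$ and $Q$. Multiplying by $g(x)$ and integrating over $x$ proves (iv).

\emph{The final statement.} Continuous valuations are identified by the equivalence of (i) and (iv). Conversely, let $U,V,U\vee V,U\wedge V$ represent types. By Lemma \ref{le:swap}, the population with weights $\frac12$ on $U$ and $V$ is equivalent to the one with weights $\frac12$ on $U\vee V$ and $U\wedge V$. So every identified statistic is a valuation.
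\end{proof}

\begin{proof}[Proof of Corollary \ref{co:bounds}]
Apply (F3) to $\int(H-F)\,dQ+\int F\,dP$, where $Q$ ranges over all populations and $F$ over the continuous valuations. By Theorem \ref{th:main}, the supremum over $F$ is $\int H\,dQ$ if $Q\sim P$ and is infinite otherwise. The minimum over $Q$ is $\min(H-F)+\int F\,dP$. Constants are valuations, so the first term can be absorbed into $F$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:share}]
Take a cube $\prod_iI^i\subset\Delta$. Divide each $I^i$ into $n$ consecutive intervals $I^i_1,\dots,I^i_n$ of equal length. Let $J^i_1=I^i$, and let $J^i_2,\dots,J^i_n$ be the singletons formed by the $n-1$ division points. Every valuation on intervals has the same sum over the $I^i_k$ as over the $J^i_k$.

A valuation on boxes is a valuation in each factor. Replacing one factor at a time shows that it has the same sum over the $n^d$ boxes $\prod_iI^i_{k_i}$ as over the $n^d$ boxes $\prod_iJ^i_{k_i}$. By Theorem \ref{th:main}, the uniform distributions on these two lists are equivalent. The first list consists of cubes. A share $(1-1/n)^d$ of the second consists of points.
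\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
(a) Only sufficiency needs proof. Put $t=1-q$ and $s=w(x-t)$. The act chosen in a mixing bet has expectation $wt(1-t)+s(p-t)$. So the subject maximizes $u(s)-st$ over $s\in[-wt,w(1-t)]$, where $u(s)=\min_p(sp+c(p))$ is concave. Denote her choice by $\hat s$. A tie requires $u$ to have slope $t$ on an interval, which happens for only countably many $t$ for each type. By Fubini's theorem, for almost every $t\in(0,1)$, ties have probability zero under both populations at all stakes. Fix such a $t$.

Fix $B>0$ and $y$, and let $r=r_B(c,y)$. By the proof of Lemma \ref{le:score}, $r$ is a supergradient of $u$ at $Br-y$. Choose $w$ so large that $Bt-y$ is an interior point of the feasible interval. If $r<t$, then $u(s)-st$ is strictly decreasing for $s\ge Br-y$, so $\hat s<Bt-y$. Symmetrically, $r>t$ implies $\hat s>Bt-y$. If $r=t$, then $Bt-y$ is optimal, so $\hat s=Bt-y$ in the absence of a tie. Therefore
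$$P(r<t)=P(\hat s<Bt-y),$$
and the same holds for $Q$. Mixing bets thus determine the distribution of $r\in[0,1]$, and Theorem \ref{th:main} applies.

(b) For $t\notin\{a,b\}$ and any stake, a maxmin subject chooses $x=1$ exactly when $t<a$, and $x=0$ exactly when $t>b$. So mixing bets reveal $\alpha$ and $\beta$. Every valuation satisfies
$$F([a,b])=F([a,1])+F([0,b])-F([0,1]),$$
and every function $\varphi(a)+\psi(b)$ satisfies \eqref{eq:val}. The claims follow from Theorem \ref{th:main}.

(c) By (b), the equivalent populations are the couplings of $\alpha$ and $\beta$ with $a\le b$. In any coupling, $a\ne b$ has probability at least $\sup_C|\alpha(C)-\beta(C)|$. This number is half the total variation of $m$. To attain it, put the common part $\alpha\wedge\beta$ on the diagonal and couple the two remainders by their quantiles. Their distribution functions still differ by $m\ge0$, so this coupling has $a\le b$.

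Now let $\alpha$ and $\beta$ have no atoms. Let $Z_0$ be a countable dense subset of the closed set $Z=\{m=0\}$. In any admissible coupling, almost surely $[a,b)$ contains no point of $Z_0$. If in addition $a<b$ and $a\in Z$, then $a$ is the left endpoint of a component of the complement of $Z$. There are only countably many such points. So $a<b$ has probability at most $\alpha(\{m>0\})$.

The quantile coupling of $\alpha$ and $\beta$ is admissible, and in it $a=b$ implies $m(a)=0$ almost surely. It therefore attains the bound. Mixtures of the two extreme couplings give all intermediate shares.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}]
(a) Let $O_1$ and $O_2$ be the open Hausdorff balls of radius $0.05$ around $[0.2,0.6]$ and $[0.4,0.8]$. The populations with $P(O_1)>0$ and $P(O_2)>0$ form an open dense set. For such a $P$, remove a small mass $\varepsilon$ distributed as $P(\cdot\mid O_1)$, and the same mass distributed as $P(\cdot\mid O_2)$. Pair the removed intervals independently, exchange their upper endpoints, and put them back. This preserves $\alpha$ and $\beta$ and lowers the mass of $O_1$. By Theorem \ref{th:single}, $P$ is not identified.

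(b) The space of populations is compact and metrizable. By Theorem \ref{th:main}(iv), the relation $\sim$ is closed. So for each $n$, the set of populations that have an equivalent population at distance at least $1/n$ is closed. The identified populations are the complement of the union of these sets, and hence a $G_\delta$.

To approximate any population by unidentified ones, mix it with a small weight of one of the two populations in Proposition \ref{pr:share}.

It remains to show that identified populations are dense. Write $r(c,y)=r_I(c,y)$. Let $P$ have finite support $c_1,\dots,c_n$. Suppose that there is a connected set $\Omega\subset\R^d$ such that
\begin{enumerate}[label=(\arabic*)]
\item the points $r(c_1,y),\dots,r(c_n,y)$ are distinct for every $y\in\Omega$, and
\item the restriction of $r(c,\cdot)$ to $\Omega$ determines the type $c$ within $\cT$.
\end{enumerate}
Then $P$ is identified. To see this, let $Q\sim P$. For $Q$-almost every $c$, we have $r(c,y)\in\{r(c_1,y),\dots,r(c_n,y)\}$ for all rational $y$, and hence for all $y$ by continuity. By (1), the relatively closed sets $\{y\in\Omega:r(c,y)=r(c_i,y)\}$ partition $\Omega$. So one of them equals $\Omega$, and $c=c_i$ by (2). Thus $Q$ is supported on the same types. The reports at any one $y\in\Omega$ show that the weights agree.

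For $\cT=\cM$, take $\Omega=\R^d\setminus\Delta$, which is connected because $d\ge2$. Every boundary point of $K$ is the point of $K$ nearest to some $y\in\Omega$, so (2) holds. Finitely supported populations of polytopes $K_1,\dots,K_n$ in the interior of $\Delta$ are dense. Translate the polytopes by small vectors $v_1,\dots,v_n$. If (1) fails, two translates $K_i+v_i$ and $K_j+v_j$ have a common point with a common nonzero outer normal. Then $v_j-v_i\in C_i-C_j$ for faces $C_i$ of $K_i$ and $C_j$ of $K_j$ that are orthogonal to this normal. Each such difference lies in a hyperplane, and there are finitely many pairs of faces. Hence (1) holds for almost all translations.

For $\cT=\cV$, every $U$ is a locally uniform limit of minima of finitely many functions $\dE_pf+t$, with $p$ in the interior of $\Delta$. So finitely supported populations of polyhedral costs, with domains in the interior of $\Delta$, are dense. The graph of the subdifferential of a polyhedral cost lies in finitely many $d$-dimensional affine subspaces of $\R^{2d}$. Replace $c_i(p)$ by $c_i(p-v_i)+z_i\cdot p$, normalized to have minimum zero, with $(v_i,z_i)$ small. This changes the type only slightly and translates the graph by $(v_i,z_i)$. For almost all such translations, any two graphs meet in finitely many points.

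If $r(c_i,y)=r(c_j,y)=p$, then $(p,y-p)$ lies in both graphs. So (1) holds on the complement $\Omega$ of a finite set, which is connected because $d\ge2$. Since $\Omega$ is dense, the reports on $\Omega$ determine $r(c,\cdot)$. They therefore determine the graph $\{(r(c,y),y-r(c,y)):y\in\R^d\}$ of $\partial c$, and hence $c$. So (2) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:k}]
Let $\Lambda$ be the span of the functions $\psi(r_{B_j}(\cdot,y))$ with continuous $\psi$. It contains the constants and consists of continuous valuations. A signed measure that annihilates $\Lambda$ is a multiple of a difference of two populations. By Theorem \ref{th:main}, it annihilates all continuous valuations. So $\Lambda$ is dense in the continuous valuations, by the Hahn--Banach theorem.

The mean of a product of $k$ elements of $\Lambda$ is determined by $k$ isolated choices. Hence every element of the closed span $\Lambda_k$ of products of $k$ continuous valuations is identified. Conversely, a continuous statistic outside $\Lambda_k$ is separated from it by a signed measure, which is again a multiple of some $P-Q$. By Lemma \ref{le:swap} and bounded convergence, these $P$ and $Q$ give the same joint distribution of any $k$ choices. So the statistic is not identified.

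(a) The products $\varphi(U_K(f))\psi(U_K(-f))$ show that two choices identify the joint distribution of $U_K(f)$ and $U_K(-f)$. For $d=1$ this gives the distribution of $(a,b)$. In general, if $K$ is not a point, then $U_K(f)+U_K(-f)<0$ for almost every $f$. By Fubini's theorem, $P(U_K(f)+U_K(-f)=0)$ equals the share of SEU subjects for almost every $f$.

(b) The first $k$ powers of the volume belong to $\Lambda_k$. Take a ball in $\Delta$ with $k+1$ disjoint closed caps of positive volume. For $J\subset\{1,\dots,k+1\}$, let $K_J$ be the body obtained by cutting off the caps in $J$. For distinct $i,j\notin J$, the bodies $K_{J\cup\{i\}}$ and $K_{J\cup\{j\}}$ have union $K_J$ and intersection $K_{J\cup\{i,j\}}$. So for every valuation $F$, the value $F(K_J)$ is an affine function of the indicator vector of $J$.

It follows that the functional $H\mapsto\sum_J(-1)^{|J|}H(K_J)$ vanishes on $\Lambda_k$. On $\vol^{k+1}$ it equals $(k+1)!$ times the product of the volumes of the caps, which is not zero. Hence $\vol^{k+1}\notin\Lambda_k$.
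\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alesker, S. (2001). Description of translation invariant valuations on convex sets with solution of P.~McMullen's conjecture. \emph{Geometric and Functional Analysis} 11, 244--272.

Alesker, S. (2004). The multiplicative structure on continuous polynomial valuations. \emph{Geometric and Functional Analysis} 14, 1--26.

Alesker, S. (2006). Theory of valuations on manifolds, I. Linear spaces. \emph{Israel Journal of Mathematics} 156, 311--339.

Anscombe, F. J. and R. J. Aumann (1963). A definition of subjective probability. \emph{Annals of Mathematical Statistics} 34, 199--205.

Arnold, S., I. Molchanov, and J. F. Ziegel (2020). Bivariate distributions with ordered marginals. \emph{Journal of Multivariate Analysis} 177.

Bade, S. (2015). Randomization devices and the elicitation of ambiguity-averse preferences. \emph{Journal of Economic Theory} 159, 221--235.

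Baillon, A., Y. Halevy, and C. Li (2022). Randomize at your own risk: On the observability of ambiguity aversion. \emph{Econometrica} 90, 1085--1107.

Baillon, A., Z. Huang, A. Selim, and P. Wakker (2018). Measuring ambiguity attitudes for all (natural) events. \emph{Econometrica} 86, 1839--1858.

Chambers, C. P. (2008). Proper scoring rules for general decision models. \emph{Games and Economic Behavior} 63, 32--40.

Colesanti, A., M. Ludwig, and F. Mussnig (2020). Hessian valuations. \emph{Indiana University Mathematics Journal} 69, 1275--1315.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.

Fishburn, P. C. (1998). Stochastic utility. In \emph{Handbook of Utility Theory}, Vol.~1. Kluwer.

Gilboa, I. and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.

Gr\"unwald, P. D. and A. P. Dawid (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics} 32, 1367--1433.

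Gul, F. and W. Pesendorfer (2006). Random expected utility. \emph{Econometrica} 74, 121--146.

Hausman, J. A. and W. K. Newey (2016). Individual heterogeneity and average welfare. \emph{Econometrica} 84, 1225--1248.

Kuzmics, C. (2017). Abraham Wald's complete class theorem and Knightian uncertainty. \emph{Games and Economic Behavior} 104, 666--673.

Lin, Y.-H. (2020). Random non-expected utility: Non-uniqueness. arXiv:2009.04173.

Lu, J. (2016). Random choice and private information. \emph{Econometrica} 84, 1983--2027.

Lu, J. (2021). Random ambiguity. \emph{Theoretical Economics} 16, 539--570.

Maccheroni, F., M. Marinacci, and A. Rustichini (2006). Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica} 74, 1447--1498.

McFadden, D. (1981). Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.

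Raiffa, H. (1961). Risk, ambiguity, and the Savage axioms: Comment. \emph{Quarterly Journal of Economics} 75, 690--694.

Schmidt, P. (2019). Eliciting ambiguity with mixing bets. arXiv:1902.07447, revised version.

Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

Turansick, C. (2022). Identification in the random utility model. \emph{Journal of Economic Theory} 203.
\endgroup

\end{document}
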